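# Prescribing the path of the greedy algorithm for the ordinary transportation problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Transportation problem; Greedy algorithm; Duality; Circuit complexity; Lower bound

## Abstract

Consider Liu's greedy algorithm for the dual transportation problem, which raises the prices of a set of warehouses in each iteration. Take any sequence of at most $2^n$ subsets of $m$ warehouses whose partial sums are computed by a Boolean circuit of size $s$. We construct a problem with $ms\,n^{O(1)}$ warehouses and locations in which the algorithm raises, among the $m$ given warehouses, exactly these subsets, one per iteration. For integer costs, with ties broken by the least set, we also prove a converse, so this description of the possible paths is tight up to a polynomial.

## 1. Introduction

Consider $M$ warehouses with capacities $k_i\ge0$ that serve $N$ locations with demands $d_j\ge0$ at unit costs $c_{ij}\ge0$. The transportation problem is

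$$\min\Big\{\sum_{i,j}c_{ij}x_{ij}:\ \sum_jx_{ij}\le k_i,\ \ \sum_ix_{ij}\ge d_j,\ \ x_{ij}\ge0\Big\},\tag{1}$$

and its dual is

$$\max\Big\{\sum_jd_jv_j-\sum_ik_iu_i:\ v_j-u_i\le c_{ij},\ \ u_i,v_j\ge0\Big\}.\tag{2}$$

We call $u_i$ the price of warehouse $i$.

Liu [8] solves (2) by repeatedly raising the prices of the set of warehouses with the largest marginal gain. The prices never fall, they stay integral for integer costs, and each iteration takes polynomial time. We ask whether anything more can be proved about the sets that the algorithm chooses.

The method is a steepest ascent of the kind used by Hassin [6] for minimum cost flows and by Ausubel [2] for auctions. Its monotonicity and shortest-path properties are studied by Murota and Shioura [10] and by Fujishige et al. [4]. On the negative side, Zadeh [14] showed that the closely related primal–dual and successive shortest path algorithms can take exponentially many iterations. The work closest to ours is that of Disser and Skutella [3]. They make the successive shortest path algorithm enumerate the candidate solutions of a Partition instance, and deduce that determining its number of iterations is NP-hard. These constructions produce particular long runs.

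In this paper we describe all runs, as seen on designated warehouses, up to a polynomial change in the size of the problem. Every sequence of sets whose partial sums have a small Boolean circuit occurs exactly, with no extra iterations and no choice among maximizers (Theorem 2). The construction uses auxiliary warehouses, and capacities and demands of $O(M)$ bits. Conversely, for integer costs and least-set tie-breaking, no other sequences occur (Theorem 3). To our knowledge, no such characterization was known for any of the algorithms above. We also show that the number of iterations is #P-hard to compute and NP-hard to approximate within an exponential factor.

The main step, Theorem 1, concerns circuits with minimum and maximum gates. Such networks are known to approximate Lipschitz functions when size is ignored (Anil et al. [1]). We need exact computation with few gates for functions with exponentially many pieces. Three ideas are borrowed. Repeated folding appears in Zadeh's networks and in Telgarsky [12]. Geometrically decreasing weights are used to simulate circuits by flows in Goldschlager et al. [5]. Amplification of a small bias is the idea of Moore and Shannon [9] and Valiant [13].

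## 2. The greedy paths

Eliminating $v_j$ from (2) as in [8] gives

$$\max_{\mathbf u\ge\mathbf 0}\ f(\mathbf u)=-\sum_ik_iu_i+\sum_jd_j\min_i\{c_{ij}+u_i\},\tag{3}$$

where $f$ is concave and supermodular [8, Lemma 1]. For a set $\mathcal A$ of warehouses with indicator vector $\mathbf e_{\mathcal A}$, let

$$\sigma_{\mathbf u}(\mathcal A)=\{j:\arg\min_i\{c_{ij}+u_i\}\subseteq\mathcal A\},\qquad \Delta_{\mathbf u}(\mathcal A)=\sum_{j\in\sigma_{\mathbf u}(\mathcal A)}d_j-\sum_{i\in\mathcal A}k_i .$$

The map $\sigma_{\mathbf u}$ records exactly which warehouses are cheapest for each location. The function $\Delta_{\mathbf u}$ is supermodular [8, Lemma 2], so it has a least maximizer. If $\mathbf u$ and the costs are integral, then

$$\Delta_{\mathbf u}(\mathcal A)=f(\mathbf u+\mathbf e_{\mathcal A})-f(\mathbf u).\tag{4}$$

**Algorithm 1** (Liu [8]). Start at $\mathbf u=\mathbf 0$. While $\max\Delta_{\mathbf u}>0$, choose a maximizer $\mathcal A_{max}$ and move to $\mathbf u+\lambda\mathbf e_{\mathcal A_{max}}$. Here $\lambda$ is the largest number such that $\sigma_{\mathbf u+\mu\mathbf e_{\mathcal A_{max}}}$ is the same for all $0<\mu<\lambda$.

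The rule in [8] also includes $\mu=0$, which gives a step of length zero when the move breaks a tie between cheapest warehouses. The two rules agree whenever that step is positive.

For a feasible problem with integer costs, each $\lambda$ is a positive integer. The *trace* of a run lists the set $\mathcal A_{max}$ of each iteration $\lambda$ times. The *partial sums* of a sequence $\mathcal A_1,\dots,\mathcal A_L$ are

$$\mathbf U(t)=\mathbf e_{\mathcal A_1}+\dots+\mathbf e_{\mathcal A_t},\qquad 0\le t\le L .$$

Boolean circuits have AND, OR and NOT gates of fan-in at most two, have size at least one, and read and write numbers in binary. All implied constants are absolute. The parameter $n$ can always be increased, so we assume that it exceeds a suitable constant.

A *staircase* is a function $F$ on $\{0,\dots,2^n\}$ with $F(0)=0$ and $F(t+1)-F(t)\in\{0,1\}$. It *rises at* $t$ if this difference is 1. When needed, we extend $F$ linearly between integers and by constants outside its domain.

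A *min–max circuit* is a sequence of real-valued *wires*. Each wire is an input or a gate

$$y=\min\{x_1+a_1,\ x_2+a_2\}\quad\text{or}\quad y=\max\{x_1+a_1,\ x_2+a_2\},$$

where $x_1,x_2$ are earlier wires, possibly equal, and $a_1,a_2\in\mathbb Z$. A *circuit in $t$* is a min–max circuit with the two inputs $0$ and $t$. One of its gates *switches* at time $t_0$ if the sign ($-$, $0$ or $+$) of the difference of its two arguments is not constant in any neighborhood of $t_0$. If no gate switches at $t_0$, then all wires are affine near $t_0$.

**Lemma 1.** (1) *If each input of a min–max circuit changes by at most $\delta$, so does each wire.*

(2) *In a circuit in $t$ with $g$ gates, gates switch only at integer times. For each wire $y$, the function $y(t)-y(0)$ is a staircase with a Boolean circuit of size $O((g+1)n)$.*

(3) *If $F$ and $G$ are computed by circuits in $t$ with $g$ and $g'$ gates, then $t-F(t)$ and $F(G(t))$ are computed with $g$ and $g+g'$ gates, respectively.*

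The next lemma makes Algorithm 1 evaluate a circuit at all times $0\le t\le L$.

**Lemma 2.** *Given a circuit in $t$ with $g$ gates and an integer $L\ge1$, there is a feasible problem (1) with one warehouse for each wire and $N=2g+1$ locations. Its data are integers, with costs at most $3L+3$ and capacities and demands at most $5^M$. With $u_y(t)=y(t)-y(0)$, it has the following properties.*

(1) *In every iteration of Algorithm 1, $\Delta_{\mathbf u}$ has a unique maximizer.*

(2) *The iterates are the points $\mathbf u(t)$, in increasing order of $t$, for $t=0$, for $t=L$, and for the times in between at which some gate switches.*

(3) *If one specified cost is changed to $\theta\in[0,L]$, then $\mathbf u(\theta)$ is the unique solution of (3).*

**Example 1.** For the single gate $\min\{t,1\}$ and $L=2$, the construction gives, up to a constant and on the relevant range,

$$f=-15u_0-5u_1-3u_2+10\min\{u_1,u_0+2\}+2\min\{u_2,u_1\}+2\min\{u_2,u_0+1\}.$$

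The algorithm first raises $\{1,2\}$, with increment 6. It then raises $\{1\}$, with increment 5, and stops at $(0,2,1)$. The second move breaks the tie $u_1=u_2$.

It remains to find out what small circuits in $t$ can compute. They cannot add two wires, subtract them, or multiply a wire by a constant. We first show that they can add a small prescribed oscillation to an average. Let $T_h(z)$ be the distance from $z$ to the nearest multiple of $2^h$.

**Lemma 3.** *Let $1\le h\le n$, and let $\varepsilon:\{0,\dots,2^{n-h}-1\}\to\{-1,1\}$ have a Boolean circuit of size $s$. There is a min–max circuit with $O(s+n)$ gates whose output, for real inputs $p,q$ with $z=p-q\in[0,2^n]$, is*

$$\frac{p+q}{2}+\frac12\,\varepsilon(\lfloor z/2^h\rfloor)\,T_h(z).$$

*The last term is read as zero at $z=2^n$.*

Combining all scales $h$ gives any Lipschitz perturbation, but only with a small weight. Let $2^\nu$ be the least power of two that is at least $n+1$, and let $\eta=2^{-\nu-1}\ge1/(4n)$.

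**Lemma 4.** *Let $\psi:[0,2^n]\to\mathbb R$ be 1-Lipschitz with $\psi(0)=0$. Suppose that a Boolean circuit of size $s$ computes, for integer $z$, an integer within 2 of $\psi(z)$. Then a min–max circuit with $s\,n^{O(1)}$ gates computes $(p+q)/2+\eta\,\psi(p-q)$ with error $O(n)$ for all real $p,q$ with $0\le p-q\le2^n$.*

Averaged over long intervals, these functions have slopes close to $1/2$, whereas a staircase may have slope 0 or 1 for a long time. We amplify the bias $\eta$ to reach these slopes.

**Lemma 5.** *There is a positive integer $K(n)=O(n^4)$ with the following property. If a staircase $F$ has a Boolean circuit of size $s$, then a circuit in $t$ with $s\,n^{O(1)}$ gates computes a staircase $V$ with $|V-F|\le K(n)$.*

The error can be removed when the rises are far apart.

**Lemma 6.** *There is a positive integer $B=B(n)=O(n^4)$ with the following property. If a staircase $D$ has a Boolean circuit of size $s$ and any two of its rises are at least $B$ apart, then a circuit in $t$ with $s\,n^{O(1)}$ gates computes $D$ exactly.*

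The following theorem removes the condition on the rises.

**Theorem 1.** *Every staircase $F$ on $\{0,\dots,2^n\}$ with a Boolean circuit of size $s$ is computed exactly by a circuit in $t$ with $s\,n^{O(1)}$ gates.*

**Proof.** We start from the function $t$ and repeatedly delete every $B$th unwanted rise. Define

$$Y_0(t)=t-F(t),\qquad Y_{r+1}=Y_r-\lceil Y_r/B\rceil,\qquad F_r=F+Y_r .$$

The map $y\mapsto y-\lceil y/B\rceil$ fixes 0 and has increments in $\{0,1\}$. Hence each $Y_r$ is a staircase that rises only where $F$ does not, and so each $F_r$ is a staircase. We have $F_0(t)=t$. Since $0\le Y_r\le(1-1/B)^r2^n$, we also have $F_{Bn}=F$.

The function $Y_r$ is constant wherever $F_r$ is constant. Therefore $\lceil Y_r/B\rceil=D_r\circ F_r$ for a staircase $D_r$, which we take to be constant beyond $F_r(2^n)$. From one rise of $\lceil Y_r/B\rceil$ to the next, $Y_r$ grows by $B$, so $F_r$ grows by at least $B$. Thus the rises of $D_r$ are at least $B$ apart.

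For $r\le Bn$, the values $Y_r(t)$ and $F_r(t)$ are obtained from $t$ and $F(t)$ by $n^{O(1)}$ Boolean gates. To evaluate $D_r(z)$, find the largest $t\le2^n$ with $F_r(t)\le z$ by binary search. This gives a Boolean circuit of size $s\,n^{O(1)}$ for $D_r$, uniformly in $r$.

By Lemma 6 and Lemma 1(3), the map $z\mapsto z-D_r(z)$ has a circuit with $s\,n^{O(1)}$ gates. Since $F_{r+1}=F_r-D_r(F_r)$, the composition of these maps for $r=0,\dots,Bn-1$ is $F$. $\square$

We can now prescribe the run of the greedy algorithm.

**Theorem 2.** *Let $\mathcal A_1,\dots,\mathcal A_L\subseteq\{1,\dots,m\}$, where $1\le L\le2^n$, and suppose that the partial sums have a Boolean circuit of size $s$. There is a feasible problem (1) with $M+N\le ms\,n^{O(1)}$ on which Algorithm 1 performs exactly $L$ iterations. In iteration $t$ the maximizer is unique, the step length is 1, and*

$$\mathcal A_{max}\cap\{1,\dots,m\}=\mathcal A_t .$$

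*The data are integers, with costs at most $3L+3$ and capacities and demands at most $5^M$.*

**Proof.** Each coordinate of $\mathbf U$, continued by a constant beyond $L$, is a staircase with a Boolean circuit of size $s+O(n)$. By Theorem 1, one circuit in $t$ with $ms\,n^{O(1)}$ gates computes these $m$ staircases on $m$ distinct wires. We number the corresponding warehouses $1,\dots,m$.

Using Lemma 3, add a wire that computes $(t-T_1(t))/2$. Its slope changes at every integer in $(0,L)$. Hence the switching times in $(0,L)$ are exactly the integers. By Lemma 2 the iterates are $\mathbf u(0),\mathbf u(1),\dots,\mathbf u(L)$, and their first $m$ coordinates are $\mathbf U(0),\mathbf U(1),\dots,\mathbf U(L)$. $\square$

For the converse we use the following description of the path. It is a form of the shortest-path property in [4, 10], and we prove it for completeness.

**Lemma 7.** *Suppose that (1) is feasible, the costs are integers, and Algorithm 1 always chooses the least maximizer. Then the $t$th partial sum of the trace is the least maximizer of $f$ on $[0,t]^M$.*

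**Theorem 3.** *Under the assumptions of Lemma 7, the partial sums of the first $L\le2^n$ sets of the trace have a Boolean circuit of size $(M+N+n)^{O(1)}$.*

**Proof.** We first shorten the data. Feasibility and the trace depend on $(k,d)$ only through the signs of linear forms with coefficients in $\{0,\pm1\}$. Require each such form to be $\ge1$, $=0$ or $\le-1$, according to its present sign. Together with $(k,d)\ge0$, this defines a pointed polyhedron that contains a multiple of the given vector. Replace $(k,d)$ by a vertex. By Cramer's rule it has $(M+N)^{O(1)}$ bits.

Next subtract $\min_ic_{ij}$ from the costs of each location $j$, and replace costs above $L+1$ by $L+1$. On $[0,L]^M$ this changes $f$ only by a constant.

By Lemma 7, the $t$th partial sum is found by solving (2) with the bounds $u_i\le t$ and then minimizing $\sum_iu_i$ over the optimal solutions. Linear programming takes polynomial time [11]. Fixing the shortened data in this computation gives the required circuit. $\square$

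Theorems 2 and 3 together give the characterization.

**Corollary 1.** *For each $n$, let a sequence of at most $2^n$ subsets of $\{1,\dots,m\}$ be given, where $m\le n^{O(1)}$. The following are equivalent.*

(1) *The partial sums have Boolean circuits of size $n^{O(1)}$.*

(2) *Each sequence is the restriction to $\{1,\dots,m\}$ of the trace of Algorithm 1, with least maximizers, on a feasible problem with integer costs and $M+N\le n^{O(1)}$.*

**Example 2.** Let $\mathcal A_t$ be the set of positions of the ones in the binary expansion of $t$, for $1\le t<2^m$. The partial sums are computable in polynomial time. So a problem of size $m^{O(1)}$ makes the algorithm raise each nonempty subset of $m$ designated warehouses exactly once, in counting order.

For $m=1$ and $U(t)=\lfloor\sqrt t\rfloor$, we obtain a problem of size $n^{O(1)}$ in which warehouse 1 is raised exactly in iterations $1,4,9,\dots$ up to $2^n$. The squares can be replaced by the primes if and only if the prime counting function has Boolean circuits of polynomial size.

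Lemma 2(3) gives a version that does not refer to any algorithm.

**Corollary 2.** *In the problem of Theorem 2, when one specified cost is set to $\theta\in\{0,\dots,L\}$, the optimal prices are unique and those of warehouses $1,\dots,m$ equal $\mathbf U(\theta)$.*

The same tools show that the running time is hard to predict.

**Corollary 3.** *Computing the number of iterations of Algorithm 1 is #P-hard, even for feasible problems with integer data in which every iteration has a unique maximizer. For some $\delta>0$, approximating this number within a factor $2^{\delta M}$ is NP-hard.*

**Proof.** Take a Boolean circuit of size $s$ with $n$ inputs and $S$ accepted inputs. Let $\varepsilon(\iota)=1$ if it accepts $\iota$, and $\varepsilon(\iota)=-1$ otherwise. Lemma 3 gives wires

$$p=\tfrac12\big(t+\varepsilon(\lfloor t/2\rfloor)T_1(t)\big),\qquad q=\tfrac12\big(t-T_1(t)\big),\qquad 0\le t\le2^{n+1}.$$

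Multiply all gate constants by $R=2^b$, where $b=2n+s$. Each wire $y(t)$ becomes $Ry(t/R)$, and the switching times become the multiples of $R$. Append the circuit of Lemma 3 for $(p+q-T_1(p-q))/2$, and apply Lemma 2 with $L=2^{n+1}R$.

Consider the time interval $[2R\iota,2R(\iota+1)]$. The signs in the appended gates depend only on $p-q$. If $\iota$ is rejected, then $p-q=0$ throughout, and the interval takes 2 iterations. If $\iota$ is accepted, then $p-q$ moves from 0 to $R$ and back at unit speed. The last wire then changes slope at every integer not divisible by $R$, and the interval takes $2R$ iterations.

The total is $2^{n+1}+2(R-1)S$, which determines $S$. The cases $S=0$ and $S>0$ differ by a factor of at least $2^{b/2}$, and $M=O(b)$. The construction takes polynomial time. $\square$

These results limit any strengthening of [8]. In problems of polynomial size, the sets chosen on designated warehouses need not be nested, periodic or drawn from a small family. The only restriction is that their partial sums be easy to compute. We have not optimized the exponent of $n$ in Theorem 2. We also prescribe only the prices, and leave open which sequences of increments $\Delta_{\mathbf u}(\mathcal A_{max})$ can occur in small problems.

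## Appendix

**Proof of Lemma 1.** (1) This follows by induction over the gates.

(2) Suppose that both arguments of a gate are integral at integers and have slope 0 or 1 on each unit interval between consecutive integers. Their difference then has constant sign on the interior of each such interval. So the gate switches only at integers and inherits both properties. The first claims follow by induction.

We can *normalize* the circuit on an interval $[0,L]$ as follows. Replace every wire $y$ by $y-y(0)$ and adjust the constants. All wires now lie in $[0,L]$, and one constant in each gate is zero. Clip the other constant to $[-L-1,L+1]$. This changes neither the values nor the signs on $[0,L]$. For $L=2^n$, each gate is then simulated by $O(n)$ Boolean gates.

(3) For $t-F$, exchange the two inputs, exchange min and max, and negate all constants. Each wire $y$ becomes $t-y$. For the composition, use $G$ as the input $t$ of $F$. $\square$

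**Proof of Lemma 2.** Normalize the circuit on $[0,L]$. In this proof, warehouse 0 is the input $0$ and warehouse 1 is the input $t$. Let $W=5^g$, and give the $\ell$th gate $y$ the weight $w_y=5^{g-\ell}$. The data are as follows.

- The capacities of the inputs are $k_0=3W$ and $k_1=W$.
- One location has demand $2W$, cost 0 from warehouse 1, and cost $\theta$ from warehouse 0. Except in part (3), $\theta=L$.
- A gate $y$ has capacity $w_y$ if it is a maximum and $3w_y$ if it is a minimum.
- For each argument $x_r+a_r$ of a gate $y$, one location has demand $2w_y$, cost $L+1$ from $y$, and cost $L+1+a_r$ from $x_r$.
- All other costs are $3L+3$.

The routes of the last kind are never cheapest on the box $Q=[0,L+1]^M$. The locations of the gates after $y$ have total demand $w_y-1$, and those of all gates have total demand $W-1$. The total demand is $3W-1<k_0$, so the problem is feasible.

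On $Q$, with all other coordinates fixed, we have:

(a) $f$ strictly decreases in $u_0$.

(b) $f$ strictly increases in $u_1$ below $u_0+\theta$, and strictly decreases above it.

(c) For a gate $y$, $f$ strictly increases in $u_y$ below the value of the gate on the arguments $u_{x_1}+a_1$ and $u_{x_2}+a_2$, and strictly decreases above it.

Statement (a) holds because $k_0$ exceeds the total demand. For (b), the terms $-Wu_1+2W\min\{u_1,u_0+\theta\}$ have slopes $W$ and $-W$, and the other terms contribute a slope in $[0,W-1]$. For (c), the terms

$$-k_yu_y+2w_y\sum_{r=1}^2\min\{u_y,\ u_{x_r}+a_r\}$$

have successive slopes $3w_y,w_y,-w_y$ for a maximum, and $w_y,-w_y,-3w_y$ for a minimum. The other terms contribute a slope in $[0,w_y-1]$.

(1) Let $t\in\{0,\dots,L\}$ and $t'=\min\{t+1,L\}$. By (4), maximizing $\Delta_{\mathbf u(t)}$ means maximizing $f$ on $\mathbf u(t)+\{0,1\}^M$. This set contains $\mathbf u(t')$. Apply (a), then (b), and then (c) to the gates in order. They show that every maximizer agrees with $\mathbf u(t')$ in each coordinate. So the unique maximizing set satisfies $\mathbf e_{\mathcal A_{max}}=\mathbf u(t')-\mathbf u(t)$. For $t<L$ it is nonempty, so its increment is positive. For $t=L$ it is empty and the algorithm stops. By part (2), these are the only points to consider.

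(2) The step from $\mathbf u(t)$ ends at the latest when $u_1=L$, so it stays in $Q$. For $u_1<L$ and $u_0=0$, the map $\sigma_{\mathbf u}$ records exactly the signs of the differences $u_y-u_{x_r}-a_r$. Each gate equation is a condition on these signs. The equations hold on the first unit of the step, by Lemma 1(2). Hence they hold on the whole step, which therefore follows the curve $\mathbf u(\cdot)$.

On this curve, the two signs of a gate carry the same information as the sign of the difference of its arguments. Thus the step ends at the next switching time, or at $L$.

(3) By (a)–(c), $\mathbf u(\theta)$ is the only maximizer on $Q$. No upper bound of $Q$ is tight there. By concavity it is the only solution of (3). $\square$

**Proof of Lemma 3.** Represent a function $\phi(z)$ by the pair of wires $(p+q\pm\phi(z))/2$. The inputs represent $z$. Negation exchanges the two wires. Taking a minimum, taking a maximum, or adding an even integer costs two gates. It suffices to obtain $\varepsilon T_h$ from $z$ by $O(s+n)$ such operations.

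On $[0,2^n]$ we have

$$T_{n+1}(z)=z,\qquad T_\ell=\min\{T_{\ell+1},\ 2^\ell-T_{\ell+1}\}\quad(1\le\ell\le n).$$

This settles the case of constant $\varepsilon$, which includes $h=n$.

Otherwise, form $\gamma_\ell=T_{\ell+2}-2^\ell$ for $h\le\ell<n$. The number $|\gamma_\ell|$ is the distance from $z$ to the odd multiples of $2^\ell$, so $|\gamma_\ell|\ge T_h$.

Suppose that $z$ is not a multiple of $2^h$. Then $\gamma_\ell\ne0$, and $\gamma_\ell>0$ exactly when the binary digits of $\lfloor z\rfloor$ in positions $\ell$ and $\ell+1$ differ. The digit in position $n$ is zero. Hence a Boolean circuit of size $O(s+n)$, without constants, computes $\varepsilon(\lfloor z/2^h\rfloor)$ from the signs of the $\gamma_\ell$.

Replace AND, OR and NOT in this circuit by minimum, maximum and negation, and apply it to the $\gamma_\ell$ themselves. The result $\chi$ has sign $\varepsilon$. At each $z$ it equals some $\pm\gamma_\ell$, so $|\chi|\ge T_h$. Therefore

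$$\max\{-T_h,\min\{T_h,\chi\}\}=\varepsilon T_h .$$

This also holds at multiples of $2^h$, where both sides vanish. $\square$

**Proof of Lemma 4.** Extend $\psi$ to $[0,2^{n+1}]$ by $\psi(z)=\psi(2^{n+1}-z)$. We use its Faber–Schauder expansion. Let $\psi_h$ be the piecewise linear interpolant of $\psi$ at the multiples of $2^h$. Then $\psi_{n+1}=0$, $|\psi-\psi_0|\le1$, and

$$\psi_{h-1}-\psi_h=\alpha_hT_h\qquad(1\le h\le n+1).$$

On an interval $[a,b]$ between consecutive multiples of $2^h$, the coefficient is the constant

$$\alpha_h=2^{-h}\big(2\psi(\tfrac{a+b}2)-\psi(a)-\psi(b)\big)\in[-1,1].$$

Use the approximate values of $\psi$, and round to the nearest odd multiple of $2^{-n}$ in $[-1,1]$. This gives signs $\varepsilon_{h\ell}$ with

$$\Big|\alpha_h-\sum_{\ell=1}^n2^{-\ell}\varepsilon_{h\ell}\Big|\le8\cdot2^{-h}+2^{-n}.$$

The signs are computed from $\lfloor z/2^h\rfloor$ by Boolean circuits of size $s\,n^{O(1)}$. As $T_h\le2^{h-1}$, the resulting error in $\alpha_hT_h$ is at most 5.

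Let $\mu=(p+q)/2$. Lemma 3, with $n+1$ in place of $n$, gives the wires $S_{h\ell}=\mu+\varepsilon_{h\ell}T_h/2$. They lie in $[q,p]$ because $T_h(z)\le z$. Start from $\mu$ and average successively with $S_{hn},\dots,S_{h1}$. The result is

$$Z_h=\mu+\tfrac12\sum_\ell2^{-\ell}\varepsilon_{h\ell}T_h .$$

Now average $Z_1,\dots,Z_{n+1}$ and $2^\nu-n-1$ copies of $\mu$ in a balanced binary tree. This gives $\mu+\eta\psi(p-q)+O(1)$.

Finally, implement each average of two numbers, including $\mu$ itself, by sorting them and applying Lemma 3 with $h=1$ and constant $\varepsilon$. The output lies between the two numbers and has error at most $1/2$. Thus all averaged numbers stay in $[q,p]$. There are $n+\nu+1$ levels of averaging, so the total error is $O(n)$. $\square$

**Proof of Lemma 5.** Let $X=F(t)$ and $Y=t-F(t)$ for real $t\in[0,2^n]$. Both are nondecreasing. Let $\beta^\pm_{r,i}$ be the probability of at least $i$ successes in $r$ independent trials with success probability $1/2\pm\eta$. Define

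$$R_{r,i}=\beta^+_{r,i}X+\beta^-_{r,i}Y .$$

The boundary values $R_{r,0}=t$ and $R_{r,r+1}=0$ are the inputs of the circuit.

Fix $1\le i\le r+1$, and let $p=R_{r,i-1}$ and $q=R_{r,i}$. Let $a,b\in(0,1]$ be the probabilities of exactly $i-1$ successes for the signs $+$ and $-$, respectively. Conditioning on the last trial gives

$$p-q=aX+bY,\qquad R_{r+1,i}=\frac{p+q}2+\eta\,(aX-bY).\tag{5}$$

The function $aX+bY$ is continuous, strictly increasing in $t$, and at most $2^n$. So we can define $\psi$ by $\psi(aX+bY)=aX-bY$, and continue it by a constant up to $2^n$. Then $\psi(0)=0$, and $\psi$ is 1-Lipschitz because $X$ and $Y$ are nondecreasing.

Let $\rho=n/\eta^2$, an even integer of order $n^3$. For $r<\rho$, the numbers $a$ and $b$ have $n^{O(1)}$ bits. To approximate $\psi(z)$, find the largest integer $t\le2^n$ with $aX+bY\le z$ by binary search, and round $aX-bY$. The error is at most 2. Hence Lemma 4 implements (5) with $s\,n^{O(1)}$ gates and error $O(n)$ on exact inputs.

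Connect these $O(\rho^2)$ circuits for $r=0,\dots,\rho-1$. By Lemma 1(1), errors already present in their inputs are not enlarged. We obtain $R_{\rho,\rho/2}$ with error $O(\rho n)=O(n^4)$.

By Hoeffding's inequality [7], the number of successes exceeds its mean by at least $\eta\rho$ with probability at most $e^{-2\eta^2\rho}$, and the same holds for falling short. Thus $1-\beta^+_{\rho,\rho/2}$ and $\beta^-_{\rho,\rho/2}$ are at most $e^{-2n}$, and

$$|R_{\rho,\rho/2}-F|\le e^{-2n}(X+Y)\le1 .$$

Subtracting from the output its value at $t=0$ at most doubles the error and gives the staircase $V$. $\square$

**Proof of Lemma 6.** Let $K=K(n+1)$, and let $B$ be the least power of two above $4K$. As $n$ is large, $B\le2^n$.

*Step 1: one rise in each block.* Suppose that a staircase $H$ on $\{0,\dots,2^{n+1}\}$ has exactly one rise $z_\iota$ in each block $\{B\iota,\dots,B\iota+B-1\}$. Suppose also that $\iota\mapsto z_\iota$ has a Boolean circuit of size $s\,n^{O(1)}$.

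Define $\kappa(z)=z/2$ for even $z$. For odd $z$ in block $\iota$, let $\kappa(z)$ be $z/2$ rounded up if $z_\iota$ is even, and rounded down if $z_\iota$ is odd. Lemma 3 with $h=1$ and $q=0$ computes $\kappa$. This map is nondecreasing, and

$$\kappa(z_\iota)=\lfloor z_\iota/2\rfloor,\qquad\kappa(z_\iota+1)=\lfloor z_\iota/2\rfloor+1 .$$

Hence $H=H'\circ\kappa$, where $H'$ rises at the points $\lfloor z_\iota/2\rfloor$, one in each block of length $B/2$. After $\log_2B$ such reductions, the remaining staircase is the identity. So $H$ has a circuit with $s\,n^{O(1)}$ gates.

*Step 2: aligning the rises of $D$ with the blocks.* Let $D$ rise at $t_0<\dots<t_{P-1}$. Define on $\{0,\dots,2^{n+1}\}$

$$E(t)=\sum_{b=0}^{B-1}D(t-b)=\sum_{\iota<P}\min\{B,\max\{t-t_\iota,0\}\}.$$

The rises of $D$ are at least $B$ apart. So $E$ is a staircase, and $E(t_\iota+a)=B\iota+a$ for $0\le a\le B$. Lemma 5 gives a circuit for a staircase $V$ with $|V-E|\le K$.

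For each integer $a$ with $K\le a\le3K$, put

$$z_{\iota,a}=V(t_\iota+a)\quad(\iota<P),\qquad z_{\iota,a}=B\iota+B-1\quad(\iota\ge P).$$

For $\iota<P$ we have $B\iota\le z_{\iota,a}\le B\iota+4K$. So $z_{\iota,a}$ always lies in block $\iota$. It is computed from $\iota$ by a Boolean circuit of size $s\,n^{O(1)}$, using binary search for $t_\iota$ and Lemma 1(2) for $V$. By Step 1, the function

$$H_a(z)=|\{\iota:z_{\iota,a}<z\}|$$

has a circuit with $s\,n^{O(1)}$ gates.

*Step 3: exactness.* We claim that for $t\in\{0,\dots,2^n\}$,

$$D(t)=\max_{K\le a\le3K}H_a(V(t+a)).\tag{6}$$

No index $\iota\ge P$ is counted on the right, because $V\le BP+K$. If $\iota<P$ is counted, then $V(t_\iota+a)<V(t+a)$, and so $t_\iota<t$. Thus each term lies between 0 and $D(t)$.

Now suppose that $D(t)=\iota+1\ge1$, so that $t\ge t_\iota+1$. We have

$$V(t_\iota+3K+1)-V(t_\iota+K)\ge(2K+1)-2K=1 .$$

So $V$ rises at $t_\iota+a$ for some $a\in\{K,\dots,3K\}$. For this $a$,

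$$V(t+a)>z_{\iota,a}>\dots>z_{0,a},$$

and the corresponding term equals $\iota+1$. This proves (6), whose right side has a circuit in $t$ with $s\,n^{O(1)}$ gates. $\square$

**Proof of Lemma 7.** Let $Q_t=[0,t]^M$ and $\Phi(t)=\max_{Q_t}f$. The function $\Phi$ is concave. By supermodularity, $f$ has a least maximizer $\mathbf p(t)$ on $Q_t$. For integer $t$ it is integral. Indeed, it minimizes $\sum_iu_i$ over the optimal face of (2) with the bounds $u_i\le t$, and this system is totally unimodular.

Let $\mathbf p=\mathbf p(t)$ and $\mathbf q=\mathbf p(t+1)$, and let $\mathbf 1$ be the all-ones vector. The difference $f(\mathbf u+\mathbf 1)-f(\mathbf u)$ is constant. So supermodularity gives

$$f(\mathbf p)+f(\mathbf q)\le f(\mathbf p\wedge\mathbf q)+f(\mathbf p\vee\mathbf q),$$

$$f(\mathbf p)+f(\mathbf q)\le f(\mathbf p\vee(\mathbf q-\mathbf 1))+f((\mathbf p+\mathbf 1)\wedge\mathbf q).$$

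On each right side, the first point is in $Q_t$ and the second is in $Q_{t+1}$. Hence all four are maximizers on their boxes, and minimality gives $\mathbf p\le\mathbf q\le\mathbf p+\mathbf 1$. By (4), $\mathbf q=\mathbf p+\mathbf e_{\mathcal A}$, where $\mathcal A$ is the least maximizer of $\Delta_{\mathbf p}$.

Suppose that the algorithm moves from $\mathbf p$ with step length $\lambda$, and let $\mu\in\{1,\dots,\lambda\}$. The function $f$ is affine along the step. By concavity of $\Phi$,

$$f(\mathbf p+\mu\mathbf e_{\mathcal A})=\Phi(t)+\mu\big(\Phi(t+1)-\Phi(t)\big)\ge\Phi(t+\mu).$$

So $\mathbf p+\mu\mathbf e_{\mathcal A}$ is a maximizer on $Q_{t+\mu}$, and $\mathbf p(t+\mu)\le\mathbf p+\mu\mathbf e_{\mathcal A}$. By concavity of $f$, the point $\mathbf p+(\mathbf p(t+\mu)-\mathbf p)/\mu$ is a maximizer on $Q_{t+1}$. It is therefore at least $\mathbf q$, which gives the reverse inequality. The lemma follows by induction from $\mathbf p(0)=\mathbf 0$. $\square$

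## References

[1] C. Anil, J. Lucas, R. Grosse, Sorting out Lipschitz function approximation, in: Proceedings of the 36th International Conference on Machine Learning, 2019, pp. 291–301.

[2] L.M. Ausubel, An efficient dynamic auction for heterogeneous commodities, *Amer. Econ. Rev.* 96 (3) (2006) 602–629.

[3] Y. Disser, M. Skutella, The simplex algorithm is NP-mighty, *ACM Trans. Algorithms* 15 (1) (2019), arXiv:1311.5935.

[4] S. Fujishige, K. Murota, A. Shioura, Monotonicity in steepest ascent algorithms for polyhedral L-concave functions, *J. Oper. Res. Soc. Japan* 58 (2) (2015) 184–208.

[5] L.M. Goldschlager, R.A. Shaw, J. Staples, The maximum flow problem is log space complete for P, *Theoret. Comput. Sci.* 21 (1982) 105–111.

[6] R. Hassin, The minimum cost flow problem: a unifying approach to dual algorithms and a new tree-search algorithm, *Math. Program.* 25 (1983) 228–239.

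[7] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* 58 (1963) 13–30.

[8] F. Liu, A greedy algorithm for solving ordinary transportation problem with capacity constraints, *Oper. Res. Lett.* 45 (2017).

[9] E.F. Moore, C.E. Shannon, Reliable circuits using less reliable relays, *J. Franklin Inst.* 262 (1956) 191–208, 281–297.

[10] K. Murota, A. Shioura, Exact bounds for steepest descent algorithms of L-convex function minimization, *Oper. Res. Lett.* 42 (2014) 361–366.

[11] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.

[12] M. Telgarsky, Benefits of depth in neural networks, in: Proceedings of the 29th Conference on Learning Theory, 2016, pp. 1517–1539.

[13] L.G. Valiant, Short monotone formulae for the majority function, *J. Algorithms* 5 (1984) 363–366.

[14] N. Zadeh, A bad network problem for the simplex method and other minimum cost flow algorithms, *Math. Program.* 5 (1973) 255–266.
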